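# Fast Averaging on Unknown Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the $n$ nodes of a static undirected network hold numbers with bounded mean and bounded variance (or higher moment), and that most nodes must learn their approximate average. If an algorithm designed for this network takes $T$ synchronous rounds, how many rounds are needed when the network is unknown? For bounded degree and fixed small error, we show that the worst-case answer is $\Theta(T^2/\log T)$, independent of $n$ and of the mixing time. The upper bound is attained by one deterministic algorithm for anonymous nodes exchanging real numbers. It is told only a degree bound, the scale of the data and a slack $\gamma$. If the designed algorithm has error at most $\varepsilon$ outside a fraction $\delta$ of the nodes, with $\varepsilon,\delta\le 1/20$, then ours has error at most $\varepsilon+\gamma$ outside a fraction $\delta/(1-\varepsilon)+\gamma$. The lower bound allows randomization, identifiers and unlimited messages.**

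**We apply the result to symmetric functions and to consensus. In particular, nonlinearity is essential: on unknown networks of degree at most four, linear algorithms need $2^{\Omega(T)}$ rounds in the worst case to reach a small mean-square error.**

***Index Terms*—Averaging, local algorithms, consensus, lower bounds.**

## I. Introduction

We study how quickly a network can average a regular vector, that is, a vector with bounded empirical moments. Bodas and Shah [1] showed that such an average can be estimated from a number of random samples that does not grow with the length $n$ of the vector. On a network, their algorithm collects the samples by a random walk, waits one mixing time for each, and broadcasts the answer. Its running time therefore depends again on the size of the network and on its bottlenecks.

The natural goal is an algorithm whose speed is limited only by what the given network permits. We measure this by the time $T$ of the best algorithm designed with full knowledge of the network, and ask how close one can come without that knowledge. We allow a small fraction of the nodes to err. Otherwise every node would have to hear from most of the others, which takes $\Omega(\log n)$ rounds at bounded degree.

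### A. Main result

Consider first an expander. Repeated averaging with neighbors brings most nodes close to the average in a constant number of rounds. Now join two expanders of equal size by $2^{-s}n$ disjoint links. The same rule needs order $2^s$ rounds. A designer who knows the links can amplify whatever crosses them and finish in $O(s)$ rounds. To the nodes, however, these links may look exactly like all the others.

We show that the data can supply the missing information. Our algorithm lets values above a threshold cancel against nearby values below it, and observes which kind survives. On every network of maximum degree $\Delta$ on which a designed algorithm reaches a small error in $T$ rounds, ours reaches nearly the same error in

$$O\!\left(\frac{T^2\log\Delta}{\log(T\log\Delta)}\right)$$

rounds, for a fixed slack and data scale (Theorem 1). The same algorithm does so for bounded variance, bounded higher moments and bounded exponential moments. For large $T$, no algorithm for unknown networks improves the worst-case dependence on $T$ or on $\Delta$ (Theorem 2). Both results are proved in Section II.

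### B. Related work

The speed of gossip is governed by a spectral gap [2]. When the graph is known, one can lift the underlying Markov chain [3] or optimize its weights [4], [5]. For unknown graphs there are bounds that avoid the spectral gap but depend on $n$ [6], or on $n$ and the diameter [7]. Comparison with the best algorithm for each network is known as universal optimality, and is usually studied up to polylogarithmic factors in $n$ [8]. Our comparison involves no factor depending on $n$.

The closest algorithmic work is that of Feuilloley, Hirvonen and Suomela [9]. They balance bounded loads in time independent of $n$ by fractionally matching tokens to nearby free slots. They also prove an exponential lower bound for rules that move little load per round. Their goal is that adjacent loads be close, which need not reveal the average. The closest structural work is that of Khukhro, Li, Vigolo and Zhang [10], with a quantitative sequel in [11]. It characterizes the families of spaces whose averaging projections can be approximated by local linear operators.

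Our proofs borrow three ideas. The removal of a maximal non-expanding set is from [10, Lemma 3.1]. The offer-and-accept iteration follows the vertex cover algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [12]; we give it a product form so that it runs over long distances with short messages. The lower bound adapts the cluster trees of Kuhn, Moscibroda and Wattenhofer [13] (see also [14]).

### C. Application

A symmetric function, such as the Reduce step considered in [1], depends only on the histogram of its inputs. Section III-A shows that our algorithm gives most nodes the whole histogram with a small total error.

Section III-B concerns consensus by linear rules. At bounded degree, plain diffusion gives the guarantee of Theorem 1 in $2^{O(T)}$ rounds. In the mean-square sense, exponential time is necessary in the worst case for every linear algorithm that does not know the network, even one with negative or random weights (Theorem 3).

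## II. Main result

### A. Problem statement

A network is a connected undirected graph $G=(V,E)$ with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge3$. Node $v$ holds a real number $x_v$, and $x_{\rm ave}=\frac1n\sum_v x_v$. Fix $\mu\ge1$ and a convex increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$. We call $x$ *regular* if it satisfies the following conditions.

[R1.] *Bounded mean:* $|x_{\rm ave}|\le\mu$.

[R2.] *Bounded moment:* $\frac1n\sum_v\varphi\big((x_v-x_{\rm ave})^2\big)\le1$.

The choices $\varphi(u)=u$, $\varphi(u)=u^{k/2}$ and $\varphi(u)=(\cosh\sqrt u-1)/(\cosh1-1)$ bound the variance, the $k$th moment and an exponential moment, respectively. By Jensen's inequality every regular vector has variance at most 1, so $\varphi(u)=u$ gives the largest class. A vector is regular for every $\varphi$ if its average and its deviations from the average lie in $[-1,1]$.

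An algorithm with outputs $y_v$ is *$(\varepsilon,\delta)$-accurate* for a class of data if, for each $x$ in the class,

$$\mathbb P\big(|y_v-x_{\rm ave}|>\varepsilon\big)\le\delta .$$

The probability is over a uniform node $v$ and the randomness of the algorithm. If $x_{\rm ave}\ge\nu>0$, as in [1], the relative error is at most $\varepsilon/\nu$.

We compare two kinds of algorithms. Both may use shared randomness and unlimited messages.

- In a *tailored* algorithm with $T\ge1$ rounds, $y_v$ is any function of $G$, $v$, the randomness, and the data within distance $T$ of $v$.
- In an *oblivious* algorithm with $t$ rounds, $y_v$ is a function of $n$, the randomness, and the *view* of $v$. The view is the subgraph induced on the ball of radius $t$, rooted at $v$, with the data, degrees and identifiers of its nodes. Accuracy must hold for every assignment of the identifiers $1,\dots,n$.

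Our bounds are stated in terms of

$$F(T,\Delta)=\frac{4T^2\ln(\Delta+1)}{\ln\big(4T\ln(\Delta+1)\big)} .$$

### B. Proposed algorithm and its properties

The algorithm is given $\Delta$, $\mu$ and a slack $\gamma\in(0,1]$. Put

$$\tau=\frac\gamma2,\qquad \eta=\frac{\gamma^2}{80\mu^2},\qquad \ell=\big\lceil\log_{3/2}(1/\eta)\big\rceil .$$

The *thresholds* are the numbers $-\mu,-\mu+\tau,-\mu+2\tau,\dots$ that do not exceed $\mu$. There are $r\le5\mu/\gamma$ of them. Let $A$ be the adjacency matrix of $G$.

**Algorithm:** Run phases $t=1,2,4,\dots$. In phase $t$, put

$$R=2\ell t,\qquad w=4t\ln(\Delta+1),\qquad N=\Big\lceil\frac{2\ell w}{\ln w}\Big\rceil,\qquad K=(I+A)^{2R}.$$

For all thresholds $\theta$ in parallel, give node $v$ the *supply* $s_v=(x_v-\theta)^+$ and the *demand* $d_v=(\theta-x_v)^+$. Repeat the following $N$ times.

1. Compute $D=K\mathbf 1_{\{d>0\}}$.
2. Set $a_u=s_u/D_u$ if $D_u>0$, and $a_u=0$ otherwise. Compute the offers $o=Ka$.
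3. Set $b_v=\min(1,d_v/o_v)$ if $d_v>0$, reading $d_v/0$ as $\infty$, and $b_v=0$ otherwise. Compute $Kb$.
4. Replace $d_v$ by $d_v-b_vo_v$, and $s_u$ by $s_u-a_u(Kb)_u$.

Node $v$ then *accepts* $\theta$ if no node within distance $R$ has positive demand. Its estimate $y_v$ is the largest accepted threshold, or $-\mu$ if there is none. It keeps this estimate until the next phase ends. $\diamond$

Multiplication by $I+A$ takes one round, and acceptance is decided by computing $(I+A)^R\mathbf 1_{\{d>0\}}$. Thus in each round a node broadcasts $r$ real numbers and uses only the sums of what it receives. It needs no identifier and does not know $n$, $T$, $\varepsilon$, $\delta$ or $\varphi$.

**Theorem 1 (Competing with every tailored algorithm):** Let $\varepsilon,\delta\in[0,1/20]$. Suppose that $G$ has a tailored algorithm with $T$ rounds that is $(\varepsilon,\delta)$-accurate for regular data. Then for every regular $x$, and at every time after

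$$C\ln^2(2\mu/\gamma)\,F(T,\Delta)$$

rounds, the proposed algorithm satisfies

$$\big|\{v:|y_v-x_{\rm ave}|>\varepsilon+\gamma\}\big|\le\Big(\frac{\delta}{1-\varepsilon}+\gamma\Big)n .$$

Here $C$ is an absolute constant.

*Proof:* We first use the tailored algorithm to find a well-connected core $U$ whose complement has little influence on the average. We then show that the surviving supply or demand occupies enough of the core for almost all of the core to detect it. The core appears only in the analysis.

For $W\subseteq V$, let $\partial W$ be the set of nodes outside $W$ within distance $T$ of $W$. Let $S$ be a largest set with

$$|S|\le0.6n,\qquad|\partial S|\le|S|/2 .$$

The empty set satisfies both conditions. Put $U=V\setminus S$ and $Z=V\setminus(S\cup\partial S)$.

**Step 1:** We have $|S|\le0.1n$, $|Z|\ge0.85n$ and $|S|\le\delta n/(1-\varepsilon)$.

*Proof (of Step 1):* By construction $|Z|\ge0.1n$. The regular vectors $\mathbf 1_Z$ and $-\mathbf 1_Z$ therefore have averages more than $2\varepsilon$ apart. A node of $S$ sees only zeros in both cases, so its two failure probabilities sum to at least 1. Hence $|S|\le2\delta n\le0.1n$, which gives $|Z|\ge0.85n$.

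Now take $x=\xi\,(n/|Z|)\mathbf 1_Z$, with $\xi$ uniform on $[-1,1]$. Its average is $\xi$ and its deviations lie in $[-1,1]$, so it is regular. The output of a node of $S$ is independent of $\xi$, and so fails with probability at least $1-\varepsilon$. Thus $(1-\varepsilon)|S|\le\delta n$. ■

**Step 2:** Let $m_-(x)$ and $m_+(x)$ be the least and the greatest average of $x$ over the sets $V\setminus S'$ with $S'\subseteq S$. For regular $x$,

$$x_{\rm ave}-\varepsilon\le m_-(x)\le x_{\rm ave}\le m_+(x)\le x_{\rm ave}+\varepsilon .$$

*Proof (of Step 2):* The inner inequalities follow by taking $S'=\emptyset$. For nonempty $S'$, write the average of $x$ over $V\setminus S'$ as $x_{\rm ave}-g$. Let $x'$ vanish outside $S'$, be constant on $S'$, and have average $g$. Then $x'-g$ is obtained from $x-x_{\rm ave}$ by averaging separately over $S'$ and over its complement.

The function $u\mapsto\varphi(u^2)$ is even and convex. By Jensen's inequality, both $\lambda x'$ and $-\lambda x'$ are regular for $\lambda=1/\max(1,|g|)$. Nodes of $Z$ cannot distinguish them. If $|g|>\varepsilon$, their averages are more than $2\varepsilon$ apart, so $\delta\ge|Z|/(2n)>1/20$. This is a contradiction. ■

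**Step 3:** If $W\subseteq U$ and $|W|\ge\eta n$, then fewer than $\eta n$ nodes of $U$ are at distance more than $2\ell T$ from $W$.

*Proof (of Step 3):* Let $X\subseteq U$ be nonempty with $|X|\le n/2$. By Step 1, $|S\cup X|\le0.6n$. The choice of $S$ then gives

$$\frac{|S|+|X|}2<|\partial(S\cup X)|\le|\partial S|+|\partial X\cap U| ,$$

so $|\partial X\cap U|>|X|/2$. Since $(3/2)^\ell\eta\ge1$, every subset of $U$ of size at least $\eta n$ has more than $n/2$ nodes within distance $\ell T$. Any two such subsets are therefore within distance $2\ell T$ of each other. ■

**Step 4:** For each phase and threshold, supplies and demands remain nonnegative and never increase, and $\sum_v(s_v-d_v)$ is preserved. If a positive demand remains within distance $2R$ of $u$ at the end, then $s_u\le\eta(x_u-\theta)^+$ at the end.

*Proof (of Step 4):* We have $b_vo_v\le d_v$. Also $0\le b\le\mathbf 1_{\{d>0\}}$, so $a_u(Kb)_u\le s_u$. The total demand falls by $b^{\mathsf T}Ka$ and the total supply by $a^{\mathsf T}Kb$. These are equal because $K$ is symmetric.

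Let $D^{(i)}$ be the value of $K\mathbf 1_{\{d>0\}}$ after $i$ iterations. A node whose demand is still positive after iteration $i$ had $b_v=1$ in that iteration, so that $Kb\ge D^{(i)}$. For the given node $u$, iteration $i$ therefore multiplies $s_u$ by at most $1-\rho_i$, where $\rho_i=D_u^{(i)}/D_u^{(i-1)}\in(0,1]$.

The entries of $K$ are at least 1 for pairs within distance $2R$, and its row sums are at most $(\Delta+1)^{2R}=e^{\ell w}$. Hence $\prod_i\rho_i\ge e^{-\ell w}$. By the inequality of arithmetic and geometric means,

$$\sum_{i=1}^N\rho_i\ge Ne^{-\ell w/N}\ge\frac N{\sqrt w}\ge\frac{2\ell\sqrt w}{\ln w}\ge\ell .$$

Thus $\prod_i(1-\rho_i)\le e^{-\ell}\le\eta$. ■

**Step 5:** After any phase $t\ge T$, all but at most $\gamma n$ nodes of $U$ satisfy

$$m_-(x)-\gamma\le y_v\le m_+(x)+\gamma. \tag{1}$$

*Proof (of Step 5):* Fix a threshold $\theta$ and put $z=x-\theta$. Then $\sum_vz_v^2\le(1+4\mu^2)n\le5\mu^2n$. Let $s$ and $d$ denote the final supplies and demands.

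Suppose that $\theta\le m_-(x)-\tau$, and put $S'=\{v\in S:z_v>0\}$. By Step 4,

$$\sum_{v\in U}s_v\ge\sum_{v\in V}z_v-\sum_{v\in S}z_v^+=\sum_{v\notin S'}z_v\ge0.9\,\tau n .$$

The nodes with a positive demand within distance $2R$ hold a total supply of at most $\eta\sqrt5\,\mu n\le0.4\,\tau n$. Let $W$ be the set of all other nodes of $U$. It holds a supply of at least $\tau n/2$. Since $s_v\le|z_v|$, the Cauchy–Schwarz inequality gives

$$|W|\ge\frac{(\tau n/2)^2}{5\mu^2n}=\eta n .$$

Every node within distance $R$ of $W$ accepts $\theta$. As $R\ge2\ell T$, Step 3 shows that fewer than $\eta n$ nodes of $U$ reject it.

Suppose instead that $\theta\ge m_+(x)+\tau$. The same computation with $S'=\{v\in S:z_v<0\}$ gives $\sum_{v\in U}d_v\ge0.9\,\tau n$. Hence at least $\eta n$ nodes of $U$ have positive demand. Every node within distance $R$ of them rejects $\theta$, so fewer than $\eta n$ nodes of $U$ accept it.

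Outside a set of at most $r\eta n\le\gamma n$ nodes, each node of $U$ thus accepts all thresholds $\theta\le m_-(x)-\tau$ and rejects all thresholds $\theta\ge m_+(x)+\tau$. The thresholds have spacing $\tau=\gamma/2$, and $m_-(x)\le\mu$, $m_+(x)\ge-\mu$. This gives (1), also when the default output $-\mu$ is used. ■

Steps 1, 2 and 5 give the stated accuracy. Phase $t$ takes $6RN+R=O(\ell^2F(t,\Delta))$ rounds. We have $2F(t,\Delta)\le F(2t,\Delta)\le4F(t,\Delta)$, and the first phase with $t\ge T$ has $t<2T$. That phase therefore ends within $O(\ell^2F(T,\Delta))$ rounds. This proves Theorem 1. ■

When $T$ is large, as on a ring, squaring it is costly. Longer messages then give a better bound.

**Corollary 1:** Suppose that the nodes have identifiers, know $n\ge16$ and may send unlimited messages. Then the guarantee of Theorem 1 can be reached in $O\big(\ln^2(2\mu/\gamma)\,T\ln n/\ln\ln n\big)$ rounds, whatever the degrees.

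*Proof:* Let $K$ be the zero-one matrix of pairs within distance $2R$, and put $w=\ln n$. Multiplication by $K$ takes $2R$ rounds of flooding. This matrix has all the properties used in Step 4, and phase $t$ takes $O(\ell^2tw/\ln w)$ rounds. ■

### C. Optimality of the running time

Fix $\varepsilon,\delta>0$. Let $\mathcal G(T,\Delta)$ be the set of networks of degree at most $\Delta$ that have an $(\varepsilon,\delta)$-accurate tailored algorithm with $T$ rounds for $\varphi(u)=u$. Such an algorithm is accurate for every $\varphi$, and data in $\{0,1\}^V$ are regular for every $\varphi$. The next theorem therefore matches Theorem 1 for each regularity class.

**Theorem 2 (The cost of an unknown network):** There are $c>0$ and $T_0$, depending only on $\varepsilon$ and $\delta$, such that the following holds for all $\Delta\ge3$ and $T\ge T_0$. An oblivious algorithm that is $(1/5,1/5)$-accurate for data in $\{0,1\}^V$ on every network of $\mathcal G(T,\Delta)$ takes at least $cF(T,\Delta)$ rounds.

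We use two standard facts about sparse random graphs. Each holds with probability tending to 1 as $m\to\infty$.

[F1.] The lazy random walk on a uniform cubic graph with $m$ nodes has second eigenvalue at most $e^{-c_0}$, for an absolute constant $c_0>0$ ([15] and Cheeger's inequality).

[F2.] Take a bounded-degree union of a fixed number of independent uniform cubic graphs and uniform matchings of half-edges, on sets of size $\Theta(m)$. The ball of a fixed radius about a given node induces a tree.

*Proof:* We construct two multigraphs of large degree, whose vertices we call *hubs*. They have different averages and are both easy for a tailored algorithm, but they look the same from a large set of hubs. We then replace each hub by a tree to reduce the degree.

Fix $k\ge2$ and put $\beta=20k$. Hubs are grouped into *clusters*, which form a tree. Each cluster has a *value* in $\{0,1\}$, held by all its hubs, and a *height* $h\ge0$. It has *ports* $p=0,\dots,k$. A port in use gives each hub $\beta^{k-p}$ edges to one adjacent cluster. Each cluster other than the root has an *entry port* $e$ leading to its parent.

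Start with a root of $m$ hubs, value 0 and height $k$, where $m$ is a large multiple of $2\beta^k$. A cluster of height $h\ge1$ gets one child at each port $p\in\{1,\dots,k\}$ other than its entry port. The child has

- $1/\beta$ times as many hubs and the opposite value,
- height $\min(h,p)-1$ and entry port $p-1$.

Heights decrease down the tree, and $e\ge h$ always holds. The two ports have equally many half-edges, which we join by a uniform matching. We also place a uniform cubic graph on each cluster. All these choices are independent. Call the result $H_1$.

To obtain $H_2$, build two independent copies without the branch at port $k$ of the root. Complement all values in the second copy, and join the two roots through port $k$ by a uniform perfect matching. In both graphs, the root of value 0 is called the *main root*. The number of hubs in each graph is a fixed rational multiple of its root size. We choose the two root sizes so that these totals are equal, and let them tend to infinity.

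**Step 1:** The main root contains at least $19/40$ of the hubs in each graph. The average is at most $1/20$ in $H_1$ and equals $1/2$ in $H_2$.

*Proof (of Step 1):* A cluster has at most $k$ children. The clusters at depth $j$ below a root therefore have total size at most $20^{-j}$ times its size. So the roots contain at least $19/20$ of the hubs. The remaining claims follow from the symmetry between the two halves of $H_2$. ■

**Step 2:** If the main root satisfies [F1], then the graph has an $(\varepsilon,\delta)$-accurate tailored algorithm for data of variance at most 1, with a number of rounds depending only on $\varepsilon$ and $\delta$.

*Proof (of Step 2):* To *pass* a vector from one cluster to an adjacent one, let each receiving hub take the mean over its edges to the sending cluster. The connection is biregular. A pass therefore preserves the mean and does not increase the mean-square deviation from any constant.

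For $i\ge1$, keep the clusters within $i+1$ steps of the main root. The omitted fraction of hubs is $\alpha\le20^{-i}$. By Cauchy–Schwarz, the mean $\bar x$ of the kept data is within $2\sqrt\alpha$ of $x_{\rm ave}$.

Pass the vector of each kept cluster to the main root, and take the convex combination with weights proportional to the cluster sizes. The result has mean $\bar x$ and variance at most $1/(1-\alpha)\le2$. Apply $j$ steps of the lazy walk on the root, and pass the result back to all kept clusters. By Chebyshev's inequality, the error is at most $2\sqrt\alpha+\varepsilon/2$ outside a fraction $\alpha+8e^{-c_0j}/\varepsilon^2$ of the hubs. It suffices to take $i$ and $j$ large in terms of $\varepsilon$ and $\delta$. ■

**Step 3:** Take one hub from each main root. If their balls of radius $k$ induce trees, then these rooted trees are isomorphic, with values preserved.

*Proof (of Step 3):* Let $\chi_0(u)$ be the value of $u$. Let $\chi_j(u)$ consist of this value and the multiset of $\chi_{j-1}$ over the neighbors of $u$, counted with multiplicity. Each $\chi_j$ is constant on clusters and determines $\chi_{j-1}$.

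We claim that, for $j\le k$, all hubs of $H_1$ and $H_2$ with a given value and height at least $j$ have the same $\chi_j$. This is clear for $j=0$. Let $j\ge1$, assume the claim for all smaller indices, and let $u$ have height $h\ge j$. Its entry port, if any, is at least $j$, so port 0 is unused. Its neighbors are of three kinds.

- Three neighbors lie in its own cluster. Their $\chi_{j-1}$ is fixed by induction.
- Each port $p\ge j$ leads to the parent, to the other root, or to a child of height $\min(h,p)-1\ge j-1$. In each case it gives $\beta^{k-p}$ neighbors of the opposite value and height at least $j-1$. Their $\chi_{j-1}$ is fixed by induction.
- Each port $1\le p<j$ leads to a child of height $p-1$ and entry port $p-1$. The values and degrees in the branch starting there depend only on $p$ and the value of $u$. This branch meets the rest of the graph only in the cluster of $u$. Hence $\chi_{j-1}$ on the child is determined by $\chi_0(u),\dots,\chi_{j-2}(u)$, which are fixed by induction.

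This proves the claim, so the two given hubs have the same $\chi_k$. Now build the isomorphism level by level, pairing hubs at depth $i$ that have equal $\chi_{k-i}$. For $i<k$, two paired hubs have equal multisets of $\chi_{k-i-1}$ among their neighbors. Their parents, if any, contribute equal elements. The remaining neighbors can therefore be paired. ■

We now reduce the degree. Let $L$ be an integer with

$$(\Delta-1)^L\ge2(20k)^k+3. \tag{2}$$

The right side bounds the degree of a hub. A *cell* is a complete $(\Delta-1)$-ary tree of depth $L$, with a path of $L$ further edges attached to each leaf. The far ends of these paths are its *sockets*.

Replace each hub by a cell, all of whose nodes hold the value of the hub. Assign the half-edges of each hub to distinct sockets, uniformly and independently for different hubs. Each edge then joins two sockets. This gives graphs $G_1$ and $G_2$ of the same size and of degree at most $\Delta$. Assign identifiers uniformly at random.

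**Step 4:** There is a constant $C_1=C_1(\varepsilon,\delta)$ such that $G_1,G_2\in\mathcal G(C_1L,\Delta)$ with probability $1-o(1)$. No oblivious algorithm with $t<2L(k-1)$ rounds is $(1/5,1/5)$-accurate for data in $\{0,1\}^V$ on all of $\mathcal G(C_1L,\Delta)$.

*Proof (of Step 4):* When [F1] holds, the graphs are connected. Let the root of each cell compute the mean of its cell. This preserves the average and does not increase the variance. Simulate Step 2, using $4L+1$ rounds for each of its rounds, and broadcast the results inside the cells. This proves the first claim.

A path through a cell between two different sockets has length at least $2L$. A ball of radius $t<2L(k-1)$ therefore meets only cells within $k-1$ hub steps of its own cell. The degrees in those cells are determined by the socket assignments and the hub ball of radius $k$.

Choose a uniform node among the cells of the main root. By [F2] and Step 3, the laws of its view in $G_1$ and in $G_2$ are at total variation distance $o(1)$. If the algorithm were accurate, then by Step 1 this node would fail with probability at most

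$$\tfrac{40}{19}\cdot\tfrac15+o(1)=\tfrac8{19}+o(1)$$

in each graph. But the two averages differ by at least $9/20>2/5$, so no output is correct for both. The two failure probabilities thus sum to at least $1-o(1)$, a contradiction. ■

Finally, given $T$ and $\Delta$, take $L=\lfloor T/C_1\rfloor$ and the largest $k$ satisfying (2). Put $\Lambda=L\ln(\Delta-1)$. For $T\ge T_0$ we have $k\ge2$ and $k=\Omega(\Lambda/\ln\Lambda)$. Hence $2L(k-1)\ge cF(T,\Delta)$, which proves Theorem 2. ■

## III. Applications

### A. Symmetric functions

**The problem:** Each node holds a symbol from $\{1,\dots,B\}$. The nodes wish to learn the fractions $p_1,\dots,p_B$ with which the symbols occur. From these they can approximate any symmetric function that is Lipschitz in the histogram.

**Histogram algorithm:** Run the algorithm of Section II-B on the $B$ indicator vectors in parallel, with the same $\mu$ and $\gamma$. $\diamond$

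**Performance:** Under the hypothesis of Theorem 1, and at the times stated there, all but $(2\delta+B\gamma)n$ nodes hold estimates with

$$\sum_{j=1}^B|\hat p_j-p_j|\le3\delta+B\gamma .$$

To see this, note that the set $S$ in the proof of Theorem 1 is the same for all $B$ runs. Put $\alpha=|S|/n\le20\delta/19$, and let $\alpha_jn$ be the number of nodes of $S$ holding symbol $j$. The $j$th indicator vector has $m_-\ge p_j-\alpha_j$ and $m_+\le p_j/(1-\alpha)$. Apply (1) to each run and sum over $j$. Outside $S$ and at most $B\gamma n$ further nodes, the total error is at most $\alpha+\alpha/(1-\alpha)+B\gamma\le3\delta+B\gamma$.

For $\delta>0$ one may take $\gamma=\delta/B$. The alphabet then enters the number of rounds only through the factor $\ln^2(2\mu B/\delta)$.

### B. Consensus by linear algorithms

**The problem:** Call an oblivious algorithm *linear* if $y_v=\sum_u\omega_{vu}x_u$, where the weights do not depend on the data. The weights may depend on $n$, on the rest of the view and on the randomness, and are assumed to have finite expectations. We ask how well such algorithms compete with tailored ones.

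**Theorem 3 (Linear algorithms):**

1. Let $\mathcal L$ be the Laplacian of $G$. Under the hypothesis of Theorem 1, the diffusion $y=(I-\mathcal L/(2\Delta))^tx$ has the accuracy stated there whenever $t\ge8\Delta T(\Delta+1)^{3T}/\gamma^3$.
2. Let $\varepsilon,\delta>0$ and $T\ge T_1(\varepsilon,\delta,\mu)$. Suppose that a linear oblivious algorithm satisfies $\frac1n\sum_v\mathbb E(y_v-x_{\rm ave})^2\le10^{-3}$ for all data in $\{0,1\}^V$ on every network of $\mathcal G(T,4)$. Then it takes at least $e^{c_1T}$ rounds, for an absolute constant $c_1>0$.

On data in $\{0,1\}^V$, both diffusion and the algorithm of Section II-B have bounded outputs. For small enough $\varepsilon$, $\delta$ and $\gamma$, both therefore meet the requirement in part 2, the latter in $O(T^2/\log T)$ rounds.

*Proof of part 1:* Take $U$ from the proof of Theorem 1. The diffusion matrix is doubly stochastic, so $y$ is regular and has average $x_{\rm ave}$. By Step 2 of that proof, the mean $\bar y$ of $y$ over $U$ is within $\varepsilon$ of $x_{\rm ave}$.

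Join two nodes of $U$ when their distance in $G$ is at most $T$. This graph has degrees at most $M=(\Delta+1)^T$. By the proof of Step 3, its edge expansion is at least $1/2$. Cheeger's inequality, which bounds the Laplacian gap below by the squared expansion divided by twice the maximum degree [16], gives a gap of at least $1/(8M)$.

Route each edge of this graph along a shortest path of $G$. Each edge of $G$ is used at most $M^2$ times, so Cauchy–Schwarz gives

$$\sum_{v\in U}(y_v-\bar y)^2\le8TM^3\,y^{\mathsf T}\mathcal Ly\le\frac{8TM^3\Delta n}{t}.$$

The last inequality uses $\lambda(1-\lambda)^{2t}\le1/(2t)$ on $[0,1]$ and the bound on the variance of $x$. Thus at most $\gamma n$ nodes of $U$ have $|y_v-\bar y|>\gamma$. Together with the bound on $|S|$, this proves part 1. ■

*Proof of part 2:* We hide a random set of links between two expanders. As in the polynomial method [17], the expected output is a low-degree polynomial in the density of these links.

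Let $t$ be the number of rounds and put $q_0=e^{-c_0T/4}$. For large even $m$, take a simple graph $H$ on $m$ nodes with the following properties. It consists of a cubic graph satisfying [F1] and a matching of at least $m/4$ further edges. At least half of its nodes are *good*, meaning that their balls of radius $t$ induce trees. Such a graph exists by [F1] and [F2]: add a uniform perfect matching to a uniform cubic graph, and discard repeated edges.

Form a graph on two copies of the nodes of $H$, called sheets 0 and 1, with the cubic graph on each sheet. Declare each matching edge $uv$ *crossed*, independently with probability $q$. If it is crossed, join $(u,i)$ to $(v,1-i)$ for $i=0,1$. Otherwise join $(u,i)$ to $(v,i)$. Call the result *fast* if at least $q_0m/8$ edges are crossed.

**Step 1:** For large $T$, every fast graph belongs to $\mathcal G(T,4)$.

*Proof (of Step 1):* Let $Q$ be the matrix of $j=\lfloor(T-1)/2\rfloor$ steps of the lazy walk on the cubic graph, and let $\Pi$ be the averaging projection. Then $\|Q-\Pi\|\le e^{-c_0j}$.

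Let $Y$ be the set of endpoints of crossed edges. Define $(Xz)_u=(m/|Y|)z_{u'}$ if $u\in Y$ has partner $u'$, and $(Xz)_u=0$ otherwise. Then $\Pi X\Pi=\Pi$ and $\|X\|\le4/q_0$. Hence $\|QXQ-\Pi\|\le8e^{-c_0j}/q_0$.

Write $x^{(i)}$ for the data on sheet $i$, whose root-mean-square is at most $2\mu$. In $2j+1\le T$ rounds, sheet $i$ can output

$$\tfrac12\big(Qx^{(i)}+QXQx^{(1-i)}\big).$$

The root-mean-square error is at most $9\mu e^{-c_0j}/q_0$. For large $T$ this is at most $\varepsilon\sqrt\delta$, and Chebyshev's inequality gives the claim. ■

**Step 2:** There is a real polynomial $P$ of degree at most $t$ with $|P(0)-1|\le0.1$ and $|P(q)-\frac12|\le0.1$ for all $q\in[q_0,1]$.

*Proof (of Step 2):* Give sheet $i$ the value $i$, and assign identifiers uniformly. For good $v$, the ball about $(v,1)$ is a copy of the ball about $v$ in $H$, whichever edges are crossed. Its weights, indexed by the nodes of that ball in $H$, are therefore independent of the crossings.

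A node reached through $f\le t$ matching edges has expected value $(1+(1-2q)^f)/2$. Hence the expected output at $(v,1)$, averaged over good $v$, is a polynomial $P(q)$ of degree at most $t$.

Let $q\ge q_0$. For large $m$, the edges outside the ball of $v$ make the graph fast with probability at least $1/2$. This event is independent of the output at $(v,1)$. The nodes $(v,1)$ with $v$ good form at least a quarter of all nodes. The assumed error bound and Jensen's inequality therefore give $(P(q)-\frac12)^2\le8\cdot10^{-3}$.

Finally, $P(0)$ is the mean output at the same nodes of a fast graph when all data equal 1. Hence $(P(0)-1)^2\le4\cdot10^{-3}$. ■

By the extremal property of Chebyshev polynomials [18], a polynomial of degree at most $t$ that is bounded by 1 on $[q_0,1]$ is at most $\big((1+\sqrt{q_0})/(1-\sqrt{q_0})\big)^t$ in absolute value at 0. Apply this to $10(P-\frac12)$. For $q_0\le1/4$ we obtain $4\le e^{3t\sqrt{q_0}}$. Thus $t\ge e^{c_0T/8}/3$, which proves part 2. ■

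## IV. Conclusion

We determined the worst-case cost of averaging regular data at most nodes of an unknown network, relative to the best algorithm for that network. At bounded degree and fixed small error, $T$ rounds become $\Theta(T^2/\log T)$ rounds, with almost no loss of accuracy. For linear algorithms under the mean-square criterion, they become $2^{\Theta(T)}$ rounds. Our algorithm assumes a static undirected network, synchronous rounds and real-valued messages. We have not determined the cost with messages of a few bits, or whether the dependence on $n$ in Corollary 1 is optimal.
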